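# Rate-Optimal Selection of Accurate and Stable Large-Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among equally accurate classifiers, it is natural to prefer the one whose decision boundary varies least. Sun, Cheng and Liu proposed to screen large-margin classifiers by generalization error (GE) and then minimize decision boundary instability (DBI). Their main theorem states that the estimated DBI of the selected classifier is within $o_P(n^{-1})$ of the optimal DBI. We determine how small this error can be. Suppose that the class densities have smoothness $s\ge1$ and that the GE grows with exponent $\kappa\ge2$ away from its minimizers. A new two-stage algorithm then has error $O_P(n^{-1}\rho_n)$, uniformly over distributions, where
$$\rho_n=\min\big\{n^{-s/\{(2s+1)(\kappa-1)\}},\ n^{-1/(2\kappa-1)}\big\}.$$
Its excess limiting GE is $O_P(\rho_n^\kappa)$. Both rates are minimax optimal when $\kappa\ge s+1$ or $\kappa$ is an even integer. Ties in GE are allowed, and the algorithm is consistent without any growth condition. We also show that the original screening rule must be changed: at any fixed significance level it is inconsistent for a smooth distribution that satisfies the original assumptions.

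## 1 Introduction

A classifier is learned from a random sample, so its predictions would have been different had another sample been drawn. Large-margin methods such as the support vector machine (SVM) often have similar error rates, but they react differently to this randomness. The large-margin unified machines (LUM) of Liu et al. (2011) place a range of such methods on one path, which runs from a soft classifier to the SVM. Selecting a classifier then means selecting a point on this path.

Stability has been studied from several directions. Bousquet and Elisseeff (2002) used it to bound generalization error. Sun et al. (2016) constructed a stabilized nearest neighbor classifier, and Chakraborty et al. (2026) studied minimax estimation under stability constraints. The closest work is Sun, Cheng and Liu (2018), hereafter SCL. They introduced DBI and sought the LUM with the smallest DBI among those with the smallest GE. Their Theorem 3 states that the optimal DBI is recovered up to $o_P(n^{-1})$. As DBI is itself of order $n^{-1}$, this is a consistency statement with no rate. We are not aware of a later rate or lower bound for this problem.

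In this article, we obtain both. The first stage of our algorithm compares every pair of candidates, on a scale that shrinks as the two candidates approach each other. The second stage minimizes the estimated DBI plus a penalty for the evidence against a candidate. For Lipschitz densities and quadratic growth, the error $o_P(n^{-1})$ improves to $O_P(n^{-4/3})$. The exponent approaches $3/2$ as the smoothness increases.

Our lower bounds use a family of distributions in which the GE curve can be reshaped while every population LUM and every DBI stay fixed. The same family shows that a rule whose excess GE is uniformly $O_P(n^{-1/2})$ cannot be selection consistent. The fixed-level rule of SCL is such a rule. Hence our results also correct their consistency claim.

Section 2 gives the setting, and Section 3 describes the algorithm. Section 4 contains the main theorem, Section 5 the lower bounds, and Section 6 a discussion. All proofs are in the Appendix.

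## 2 Large-Margin Unified Machines

This section defines the target of selection and lists our assumptions.

We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\{1,-1\}$, with $d$ fixed. Their law is $P$ and their empirical measure is $P_n$. Put $Z=Y(1,X^\top)^\top$, so that $\|Z\|\ge1$. The linear classifier with parameter $\theta=(b,w^\top)^\top$ has margin $Z^\top\theta$ and error $R(\theta)=P(Z^\top\theta<0)$. For $\gamma\in[0,1]$, the LUM loss is
$$L_\gamma(u)=\begin{cases}1-u,&u<\gamma,\\ (1-\gamma)^2/(u-2\gamma+1),&u\ge\gamma,\end{cases}$$
where $L_1(u)=(1-u)_+$ is the hinge loss. Let $-\ell_\gamma$ be the right derivative of $L_\gamma$.

Let $\theta_\gamma=(b_\gamma,w_\gamma^\top)^\top$ minimize $\mathcal R_\gamma(\theta)=EL_\gamma(Z^\top\theta)$. Let $\widehat\theta_\gamma$ minimize
$$P_nL_\gamma(Z^\top\theta)+\lambda_n\|w\|^2/2. \tag{1}$$
Throughout, $\lambda_n\ge0$ is deterministic and $\lambda_n=O(n^{-1/2})$. Define
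$$H_\gamma=\nabla^2\mathcal R_\gamma(\theta_\gamma),\qquad G_\gamma=E[ZZ^\top\ell_\gamma(Z^\top\theta_\gamma)^2],\qquad \Pi_\gamma=\mathrm{diag}\big(1,\ I_d-w_\gamma w_\gamma^\top/\|w_\gamma\|^2\big).$$
The GE and the DBI of candidate $\gamma$ are
$$D_\gamma=R(\theta_\gamma),\qquad DBI_\gamma=\frac{V_\gamma}{n},\qquad V_\gamma=\frac{E[Z^\top\Pi_\gamma H_\gamma^{-1}G_\gamma H_\gamma^{-1}\Pi_\gamma Z]}{\|w_\gamma\|^2}. \tag{2}$$
These are the limiting forms used in the proofs of SCL. In particular, $DBI_\gamma$ is their formula (9), written without rotating the coordinates. The target is
$$D^*=\min_\gamma D_\gamma,\qquad \Lambda_0=\{\gamma:D_\gamma=D^*\},\qquad \gamma_0\in\arg\min_{\gamma\in\Lambda_0}V_\gamma,\qquad V^*=V_{\gamma_0}.$$

Write $\langle x\rangle=(1+\|x\|^2)^{1/2}$. For $s\ge1$ and $q=\lceil s\rceil-1$, the Hölder norm $\|g\|_s$ bounds the derivatives of $g$ up to order $q$ and the $(s-q)$-Hölder constants of those of order $q$. Fix $M\ge1$ and $\kappa\ge2$.

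(C1) The measures $P(X\in\cdot\,,Y=y)$ have densities $f_y$ with $\|\langle\cdot\rangle^{d+s+4}f_y\|_s\le M$.

(C2) For every $\gamma$, a minimizer $\theta_\gamma$ exists, with $\|\theta_\gamma\|\le M$, $\|w_\gamma\|\ge1/M$ and $H_\gamma\succeq I/M$.

(C3) The set $\Lambda_0$ is a union of at most $M$ closed intervals, which may be single points, and $D_\gamma-D^*\ge M^{-1}\mathrm{dist}(\gamma,\Lambda_0)^\kappa$ for all $\gamma$.

Let $\mathcal P_s(M)$ be the class of laws satisfying (C1) and (C2). Let $\mathcal P_{s,\kappa}(M)$ be the subclass that also satisfies (C3).

Assumption (C1) is a quantitative counterpart of SCL's smoothness condition (L1). It holds with $s=1$ if the density of $X$ and $P(Y=1\mid X=x)$ are continuously differentiable and $X$ is bounded; boundedness is used in SCL's proof of their Theorem 3. It holds for every $s$ when the classes are finite Gaussian mixtures. Assumption (C2) combines the lower bound in their (B1) with bounds that keep DBI well defined. Assumption (C3) is needed only for rates. It holds with $\kappa=2$ if the GE has finitely many nondegenerate minima, and also if all candidates tie.

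We say that $A_n=O_P(a_n)$ *uniformly over* $\mathcal P$ if
$$\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P(|A_n|>xa_n)=0.$$

## 3 Classifier Selection Algorithm

In this section, we construct the two stages and state the accuracy of their estimates. Set
$$h=n^{-1/(2s+1)},\qquad \tau=h^s=(nh)^{-1/2},\qquad 
\rho=\rho_n=\begin{cases}\tau^{1/(\kappa-1)},&\kappa\le s+1,\\ n^{-1/(2\kappa-1)},&\kappa\ge s+1.\end{cases}$$
Then $\rho\le h$ exactly when $\kappa\le s+1$, and
$$n^{-1/2}\le\tau\le\min(h,\rho),\qquad \rho^{\kappa-1}=\{n\max(\rho,h)\}^{-1/2}. \tag{3}$$

### 3.1 Stage 1: Pairwise Comparison via GE

Let $k$ be a continuous, piecewise polynomial function on $\mathbb R$ supported in $[-1,1]$. Assume $\int k=1$ and $\int v^jk(v)\,dv=0$ for $1\le j\le\lceil s\rceil$. For $s=1$, the triangular kernel will do. Put $K(v)=\int_{-\infty}^vk$. Define the smoothed score and its derivative by
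$$\widehat S_\gamma(\theta)=-P_n\Big[Z\int k(v)\,\ell_\gamma(Z^\top\theta+hv)\,dv\Big],\qquad \widehat H_\gamma=\nabla\widehat S_\gamma(\widehat\theta_\gamma).$$
We take one Newton step and evaluate a smoothed training error:
$$\widetilde\theta_\gamma=\widehat\theta_\gamma-\widehat H_\gamma^{-1}\widehat S_\gamma(\widehat\theta_\gamma),\qquad \widehat D_\gamma=P_nK(-Z^\top\widetilde\theta_\gamma/h). \tag{4}$$
The Newton step smooths the fitted path near the hinge loss. Any estimate that is undefined is set to zero.

The algorithm uses a comparison scale $\omega$ and a penalty weight $\mu$. We consider two tunings, the second of which does not involve $\kappa$:
$$\begin{aligned}
&\text{(A)}&\omega(r)&=\min\{\rho^{\kappa-1}(r+\rho),\ n^{-1/2}\},&\mu&=\rho;\\
&\text{(B)}&\omega(r)&=(\log n)\big[\tau^2+\min\{\tau r,(r/n)^{1/2}\}\big],&\mu&=\tau.
\end{aligned}$$
Theorem 1 shows that $\omega$ bounds the error in estimated GE differences.

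**Theorem 1** *Use either tuning. Let $a\in[0,1]$ be nonrandom, possibly depending on $n$ and $P$. Uniformly over $\mathcal P_s(M)$,*
$$\sup_{\gamma\in[0,1]}\frac{|(\widehat D_\gamma-\widehat D_a)-(D_\gamma-D_a)|}{\omega(|\gamma-a|)}=O_P(1).$$

On the grid $\Gamma_n=\{0,1/n,\dots,1\}$, we measure the evidence against candidate $\gamma$ by
$$\widehat T_\gamma=\max_{\gamma'\in\Gamma_n}\frac{\widehat D_\gamma-\widehat D_{\gamma'}}{\omega(|\gamma-\gamma'|)}\ \ge0. \tag{5}$$

### 3.2 Stage 2: Penalized Selection via DBI

Let $\widehat G_\gamma=P_n[ZZ^\top\ell_\gamma(Z^\top\widehat\theta_\gamma)^2]$. Define $\widehat V_\gamma$ by substituting $\widehat\theta_\gamma$, $\widehat H_\gamma$, $\widehat G_\gamma$ and $P_n$ in (2). Put $\widehat{DBI}_\gamma=\widehat V_\gamma/n$.

**Theorem 2** *Uniformly over $\mathcal P_s(M)$,*
$$\sup_{\gamma\in[0,1]}|\widehat V_\gamma-V_\gamma|=O_P(n^{-s/(2s+1)}).$$

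The supremum includes the SVM and costs no logarithmic factor. We select
$$\widehat\gamma\in\arg\min_{\gamma\in\Gamma_n}\big\{\widehat V_\gamma+\mu\exp(\widehat T_\gamma^2)\big\}. \tag{6}$$
Equivalently, we minimize the estimated DBI over $\{\gamma:\widehat T_\gamma\le x\}$, with the critical value $x$ chosen from the data at price $\mu e^{x^2}$.

### 3.3 Relationship with Other Methods

A general way to estimate a set of minimizers is to keep all points within a slowly inflated root-$n$ tolerance of the empirical minimum (Chernozhukov et al., 2007). For classification-type criteria with quadratic growth, Seo and Otsu (2018) obtain a Hausdorff rate slightly slower than $n^{-1/4}$ in this way. That would correspond to a DBI error of about $n^{-5/4}$. Our algorithm achieves $n^{-4/3}$ or better.

Several ingredients are borrowed. The exponents $1/3$ and $s/(2s+1)$ are familiar from locating a unique minimizer of classification error (Kim and Pollard, 1990; Horowitz, 1992, 1993). The smoothed error in (4) follows Horowitz. Smoothed updates for the SVM appear in Wang et al. (2019). Maxima of standardized pairwise differences are used by Lei (2020). Voronin (2025) replaces estimated constraints by a penalty in linear programs. Our problem differs in that the path of classifiers is itself estimated, and a second criterion must be optimized over a possibly disconnected set of minimizers.

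### 3.4 Summary of the Algorithm

*Algorithm 1 (Penalized Two-Stage Selection)*

Input: the training sample, the smoothness $s$, and tuning (A) or (B).

- Step 1. For each $\gamma\in\Gamma_n$, solve (1) and compute $\widehat D_\gamma$ by (4).
- Step 2. Compute $\widehat T_\gamma$ by (5).
- Step 3. Compute $\widehat V_\gamma$ and return $\widehat\gamma$ from (6).

No resampling or data splitting is needed.

## 4 Selection Consistency and Rates

This section states the main result. We track both the estimated and the true DBI of the selected classifier through
$$\mathrm{Err}_n=|\widehat{DBI}_{\widehat\gamma}-DBI_{\gamma_0}|+|DBI_{\widehat\gamma}-DBI_{\gamma_0}|.$$
The first term is the quantity in Theorem 3 of SCL.

**Theorem 3** *Let $s\ge1$ and $\kappa\ge2$.*

*(i) With tuning (A), uniformly over $\mathcal P_{s,\kappa}(M)$,*
$$\mathrm{Err}_n=O_P(n^{-1}\rho_n),\qquad D_{\widehat\gamma}-D^*=O_P(\rho_n^\kappa). \tag{7}$$

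*(ii) With tuning (A), $\mathrm{Err}_n=o_P(n^{-1})$ for every fixed $P\in\mathcal P_s(M)$, whether or not (C3) holds. Moreover, uniformly over $\mathcal P_s(M)$,*
$$(DBI_{\widehat\gamma}-DBI_{\gamma_0})_+=O_P(n^{-1}\mu),\qquad D_{\widehat\gamma}-D^*=O_P\big(\sqrt{(\log n)/n}\big).$$

*(iii) With tuning (B), part (i) holds for every $\kappa\ge2$ with $\rho_n$ replaced by $\rho_n(\log n)^{3/(2\kappa-2)}$. Part (ii) holds with an extra factor $\log n$ in the GE bound.*

By (3), $\rho_n^\kappa=o(n^{-1/2})$. Thus the loss in GE due to selection is of smaller order than the root-$n$ estimation error in Lemma 1 of SCL. By part (ii), a wrong value of $\kappa$ does not destroy consistency. Table 1 lists some cases.

Table 1: The rates in (7). All are optimal by Theorem 4.

| Smoothness | Growth | DBI error | Excess GE |
|---|---|---|---|
| $s=1$ | $\kappa=2$ | $n^{-4/3}$ | $n^{-2/3}$ |
| $s=2$ | $\kappa=2$ | $n^{-7/5}$ | $n^{-4/5}$ |
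| any $s$ | $\kappa=2$ | $n^{-1-s/(2s+1)}$ | $n^{-2s/(2s+1)}$ |
| any $s$ | $\kappa\ge s+1$ | $n^{-1-1/(2\kappa-1)}$ | $n^{-\kappa/(2\kappa-1)}$ |

## 5 Lower Bounds

In this section, a *rule* $\check\gamma$ is any $[0,1]$-valued function of the data, possibly randomized. The dimension $d\ge1$ is arbitrary.

### 5.1 Minimax Optimality

**Theorem 4** *Let $s\ge1$ and $\kappa\ge2$. Suppose that $\kappa\ge s+1$ or that $\kappa$ is an even integer. For all sufficiently large $M$ there is $c>0$ with the following property. For all large $n$, every rule $\check\gamma$ and every statistic $\check V$, each of the events*
$$\{|\check V-V^*|\ge c\rho_n\},\qquad\{|V_{\check\gamma}-V^*|\ge c\rho_n\},\qquad\{D_{\check\gamma}-D^*\ge c\rho_n^\kappa\}$$
*has probability at least $1/4$ under some $P\in\mathcal P_{s,\kappa}(M)$.*

The condition on $(s,\kappa)$ says that $|t|^\kappa$ has local Hölder smoothness $s+1$, which is the smoothness of $R$. For $s=1$ it holds for every $\kappa\ge2$.

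### 5.2 Inconsistency of Fixed-Level Screening

The first stage of SCL works as follows. Let $\widehat{\mathcal D}_\gamma$ be the cross-validation error, with a fixed number of balanced folds. Let $\widehat\theta^*_\gamma$ minimize (1) with independent standard exponential weights $m_i$ on the observations. Put
$$W^*_\gamma=n^{-1/2}\sum_{i=1}^nm_i\Big\{\mathrm{err}_i(\widehat\theta_\gamma^*)-n^{-1}\sum_{j=1}^n\mathrm{err}_j(\widehat\theta_\gamma)\Big\},\qquad \mathrm{err}_i(\theta)=\frac{1-\mathrm{sign}(Z_i^\top\theta)}2.$$
Candidate $\gamma$ is retained if $\widehat{\mathcal D}_\gamma\le\min_{\gamma'}\widehat{\mathcal D}_{\gamma'}+n^{-1/2}\phi_\gamma$. Here $\phi_\gamma$ is the upper $\alpha/2$ resampling quantile of the difference between $W^*$ at the cross-validation minimizer and at $\gamma$.

**Theorem 5** *Let $s\ge1$ and let $M$ be sufficiently large. There is $P^\circ\in\mathcal P_{s,2}(M)$, with positive and infinitely differentiable densities, for which the following hold.*

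*(i) Suppose that $D_{\check\gamma}-D^*=O_P(n^{-1/2})$ uniformly over $\mathcal P_s(M)$. Then, for some $c>0$,*
$$\liminf_{n\to\infty}P^\circ(V_{\check\gamma}\ge V^*+c)>0.$$
*Moreover, no nonrandom sequence $v_n$ satisfies $V_{\check\gamma}-v_n=o_P(1)$ under $P^\circ$.*

*(ii) For fixed $\alpha\in(0,1)$, every rule that chooses among the candidates retained by SCL's first stage satisfies the hypothesis of (i).*

The law $P^\circ$ satisfies assumptions (L1), (A1) and (B1) of SCL. Hence the conclusion of their Theorem 3 fails at a fixed level whenever $V_\gamma$ is estimated consistently, uniformly in $\gamma$. Their (S.20) asserts exactly this of their estimate. The gap is in their Lemma 4(ii): a fixed-level test can discard a whole neighborhood of a tied minimizer. Since $v_n$ is arbitrary, the failure persists if $\gamma_0$ is defined through the finite-sample GE.

## 6 Discussion

We have obtained the minimax rate for selecting the most stable among the most accurate LUM classifiers. The rate changes form at $\kappa=s+1$. Beyond this point the GE curve is so flat that further smoothness does not help.

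The proof of Theorem 3 uses only two facts about $V_\gamma$: it is Lipschitz, and it can be estimated as in Theorem 2. It therefore applies to any instability measure that is a smooth function of $\theta_\gamma$, $H_\gamma$, $G_\gamma$ and $EZZ^\top$.

We do not claim optimality when $\kappa<s+1$ is not an even integer, nor for the logarithmic factors in Theorem 3(ii) and (iii). Adaptation to $s$, growing dimension and finite-sample calibration of $\omega$ are not treated here.

## Appendix: Technical Details

In A.1–A.3, $n$ is large and all $O_P$ terms are uniform over the class under consideration. The constants $c,C$ do not depend on $n$, $P$ or $\gamma$.

We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). If $\mathcal G$ is a VC-subgraph class with envelope $\bar g$, then
$$E\sup_{g\in\mathcal G}|(P_n-P)g|\le Cn^{-1/2}(P\bar g^2)^{1/2}, \tag{A.1}$$
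where $C$ depends only on the VC index. Each class used below is part of a fixed family that is semialgebraic jointly in the observation and the parameters, with $h$ counted as a parameter. Such a family is VC-subgraph (Goldberg and Jerrum, 1995).

### A.1. Preliminary Lemmas

For a monomial $\phi$ in $z$ of degree at most two, let
$$F_\phi(\theta,t)=E[\phi(Z)1\{Z^\top\theta<t\}].$$
Vector and matrix subscripts are read entrywise. Note that $R(\theta)=F_1(\theta,0)$.

**Lemma 1** *Assume (C1). Let $B$ be the ball of radius $r_0=1/(2M\sqrt d)$ around a point with $\|\theta\|\le M$ and $\|w\|\ge1/M$. Then $\|F_\phi\|_{s+1}\le C$ on $B\times\mathbb R$, and $E\|Z\|^4\le C$. For $\theta\in B$, $t\in\mathbb R$ and $r>0$,*
$$E\big[\|Z\|^41\{|Z^\top\theta-t|\le r\|Z\|\}\big]\le Cr. \tag{A.2}$$

**Proof.** After permuting coordinates, write $w=(v,w')$ with $|v|\ge r_0$ on $B$, and $x=(x_1,x')$. Given $y$ and $x'$, the event $\{z^\top\theta<t\}$ is a half-line in $x_1$ with endpoint $\xi=(yt-b-w'^\top x')/v$. Differentiating under the integral gives
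$$\partial_tF_\phi=Q_\phi,\qquad\nabla_\theta F_\phi=-Q_{z\phi},\qquad Q_\phi(\theta,t)=\frac1{|v|}\sum_y\int(\phi f_y)(\xi,x')\,dx'. \tag{A.3}$$
For $d=1$ there is no integral. It remains to bound $\|Q_\phi\|_s$ for $\phi$ of degree at most three.

Let $q=\lceil s\rceil-1$ and $\beta=s-q$. A derivative of the integrand of order at most $q$ is a sum of powers of $1/v$ times functions $g(\xi,x')$. Here $g=p\,\partial_1^j(\phi f_y)$, with $j\le q$ and $p$ a polynomial of degree at most $q$. By (C1), with $m=\min(\langle x\rangle,\langle\bar x\rangle)$,
$$|g(x)|\le C\langle x\rangle^{-d-1},\qquad |g(x)-g(\bar x)|\le Cm^{-d-1}\|x-\bar x\|^\beta.$$
Take $x=(\xi,x')$ and $\bar x=(\bar\xi,x')$ for two values of $(\theta,t)$ at distance $r$. Subtracting the equations for $\xi$ and $\bar\xi$ gives $|\xi-\bar\xi|\le Cr\langle x\rangle$. By symmetry, $|\xi-\bar\xi|\le Crm$. Hence $|g(x)-g(\bar x)|\le Cr^\beta\langle x'\rangle^{-d}$. Since $\langle x'\rangle^{-d}$ is integrable on $\mathbb R^{d-1}$, these bounds justify the differentiations and prove the Hölder bound.

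The moment bound is immediate from (C1). On the shell $2^j\le\langle x\rangle<2^{j+1}$, the event in (A.2) has volume at most $Cr2^{jd}$, and $\langle x\rangle^4f_y(x)\le C2^{-j(d+s)}$. Summing over $j$ proves (A.2). ∎

Next we write the LUM loss as a mixture of hinge losses. Let $\zeta\ge0$ have $\Pr(\zeta>t)=(1+t)^{-2}$, and let $\zeta'$ be an independent copy. Then $E\zeta=1$ and $E(\zeta\wedge\zeta')=1/3$. Write $E_\zeta$ for expectation over these auxiliary variables, and put $U_\gamma=\gamma+(1-\gamma)\zeta$. Direct integration gives
$$L_\gamma(u)=E_\zeta(U_\gamma-u)_+,\qquad \ell_\gamma(u)=\Pr(U_\gamma>u).$$
Consequently, for $w\ne0$,
$$\begin{aligned}
S_\gamma(\theta)&:=\nabla\mathcal R_\gamma(\theta)=-E_\zeta F_z(\theta,U_\gamma),\\
H_\gamma(\theta)&:=\nabla^2\mathcal R_\gamma(\theta)=E_\zeta Q_{zz^\top}(\theta,U_\gamma),\\
G_\gamma(\theta)&:=E[ZZ^\top\ell_\gamma(Z^\top\theta)^2]=E_\zeta F_{zz^\top}\big(\theta,\gamma+(1-\gamma)(\zeta\wedge\zeta')\big).
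\end{aligned}\tag{A.4}$$
By Lemma 1 and $E\zeta<\infty$, these maps are bounded and Lipschitz in $(\gamma,\theta)\in[0,1]\times B$.

**Lemma 2** *On $\mathcal P_s(M)$, the minimizer $\theta_\gamma$ is unique. The maps $\theta_\gamma$, $D_\gamma$, $V_\gamma$ and $c_\gamma:=H_\gamma^{-1}\nabla R(\theta_\gamma)$ are bounded by $C$ and $C$-Lipschitz in $\gamma$. Moreover,*
$$\sup_\gamma\|\widehat\theta_\gamma-\theta_\gamma\|+\sup_\gamma\|\widehat\theta^*_\gamma-\theta_\gamma\|=O_P(n^{-1/2}),$$
*where the probability covers both the data and the weights.*

**Proof.** We use a standard convexity argument. Choose a constant $r_1\le r_0$ such that $H_\gamma(\theta)\succeq I/(2M)$ when $\|\theta-\theta_\gamma\|\le r_1$. Suppose that a convex function $O$ has, at each point of this ball, a subgradient $g(\theta)$ with $\|g(\theta)-S_\gamma(\theta)\|\le\eta<r_1/(2M)$. For $2M\eta<\|v\|\le r_1$,
$$v^\top g(\theta_\gamma+v)\ge\|v\|^2/(2M)-\eta\|v\|>0.$$
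So $O$ increases strictly along every ray from $\theta_\gamma$ beyond distance $2M\eta$. It therefore attains its minimum, and all its minimizers are within $2M\eta$ of $\theta_\gamma$.

Taking $O=\mathcal R_{\gamma'}$ and $\eta=C|\gamma-\gamma'|$ shows that $\theta_\gamma$ is unique and Lipschitz. The other Lipschitz claims follow from Lemma 1, (A.4) and (C2).

Now let $O$ be the criterion (1), with weights $m_i$ equal to one or exponential. Apply (A.1) to the functions $mz_j\ell_\gamma(z^\top\theta)$, which have envelope $m\|z\|$. This gives $\eta=O_P(n^{-1/2})+C\lambda_n$ simultaneously for all $\gamma$. ∎

We need three properties of $\omega$.

(W1) $\omega$ is positive, nondecreasing and concave, and $\omega(\tau)\le2\omega(0)$.

(W2) $\omega(r)\ge\tau(r+\tau)/2$ for $0\le r\le h$.

(W3) $\sum_r(r/n)^{1/2}/\omega(r)\le C$, where $r$ ranges over the values $2^jh\le1$ with $j\ge0$.

Property (W1) is clear for both tunings from (3). For (B), (W2) and (W3) hold because $\tau r\le(r/n)^{1/2}$ exactly when $r\le h$, and the sum has $O(\log n)$ terms.

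For (A), note that $n^{-1/2}\ge\tau h\ge\tau(r+\tau)/2$ for $r\le h$. If $\rho\le h$, then $\rho^{\kappa-1}=\tau$ and $\rho\ge\tau$. If $\rho>h$, then $\rho^\kappa=(\rho/n)^{1/2}\ge\tau h$. This proves (W2). The summand in (W3) is at most $r^{1/2}+(h/r)^{1/2}$ in the first case, and at most $r^{1/2}+(r\rho)^{1/2}/(r+\rho)$ in the second. Both have bounded dyadic sums.

By (W1), $\omega$ is subadditive and $\omega(xr)\le x\omega(r)$ for $x\ge1$. The last term in (W3) gives $\omega(1)\ge cn^{-1/2}$. Thus
$$\omega(r)\ge crn^{-1/2}\quad(0\le r\le1),\qquad 2\omega(0)\ge\tau^2\ge1/n. \tag{A.5}$$

Let $\Theta$ be the union of the balls of radius $r_0$ around the points $\theta_\gamma$. For $\phi$ of degree at most one, define
$$\Delta_\phi(\theta,t)=P_n\big[\phi(Z)K\{(t-Z^\top\theta)/h\}\big]-F_\phi(\theta,t).$$
Since $K\{(t-u)/h\}=\int k(v)1\{u+hv<t\}\,dv$, we have
$$\widehat S_\gamma(\theta)-S_\gamma(\theta)=-E_\zeta\Delta_z(\theta,U_\gamma). \tag{A.6}$$
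Also $E\Delta_\phi(\theta,t)=\int k(v)\{F_\phi(\theta,t-hv)-F_\phi(\theta,t)\}\,dv$. Lemma 1 and Taylor's theorem therefore give, on $\Theta\times\mathbb R$,
$$|E\Delta_\phi|\le Ch^{s+1}=C(h/n)^{1/2},\qquad\|E\nabla\Delta_\phi\|\le C\tau. \tag{A.7}$$

**Lemma 3** *On $\mathcal P_s(M)$, $E\sup_{\Theta\times\mathbb R}|\Delta_\phi|\le Cn^{-1/2}$. For every nonrandom $\vartheta_0=(\theta_a,t_0)$ with $a\in[0,1]$ and $t_0\in\mathbb R$, the variable*
$$\Omega_\phi(\vartheta_0)=\sup_{\vartheta\in\Theta\times\mathbb R}\frac{|\Delta_\phi(\vartheta)-\Delta_\phi(\vartheta_0)|}{\omega(\|\vartheta-\vartheta_0\|)}$$
*satisfies $E\Omega_\phi(\vartheta_0)\le C$, with $C$ independent of $\vartheta_0$.*

**Proof.** The first claim follows from (A.1) and (A.7). By (A.5), it also handles the range $\|\vartheta-\vartheta_0\|>1$.

Let $r\ge h$ and $\|\vartheta-\vartheta_0\|\le r$. Outside the set $\{|z^\top\theta_a-t_0|\le3r\|z\|\}$, the two arguments of $K$ are both above $1$ or both below $-1$. So the increments have envelope $C\|z\|$ times the indicator of this set. By (A.1), (A.2) and (A.7),
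$$E\sup_{\|\vartheta-\vartheta_0\|\le r}|\Delta_\phi(\vartheta)-\Delta_\phi(\vartheta_0)|\le C(r/n)^{1/2}.$$
Summing over dyadic shells and using (W3) handles $h<\|\vartheta-\vartheta_0\|\le1$.

For $\|\vartheta-\vartheta_0\|\le h$, the gradients have envelope $Ch^{-1}\|z\|^21\{|z^\top\theta_a-t_0|\le3h\|z\|\}$. The same three bounds give
$$E\sup_{\|\vartheta-\vartheta_0\|\le h}\|\nabla\Delta_\phi(\vartheta)\|\le C\tau.$$
The mean value theorem and (W2) complete the proof. ∎

### A.2. Proofs of Theorems 1 and 2

In the first step, we show that
$$\sup_\gamma\ \sup_{\|\theta-\theta_\gamma\|\le h}\|\nabla\widehat S_\gamma(\theta)-H_\gamma(\theta)\|=O_P(\tau). \tag{A.8}$$
The bias is $O(\tau)$ by (A.6) and (A.7). Since $k(x)=\int k'(v)1\{v<x\}\,dv$ and $\int k'=0$,
$$\nabla\widehat S_\gamma(\theta)=h^{-1}\int k'(v)\,P_n\big[ZZ^\top\{\ell_\gamma(Z^\top\theta+hv)-\ell_\gamma(Z^\top\theta)\}\big]\,dv.$$
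We construct one envelope for these increments that serves all $\gamma$.

Put $\epsilon=1-\gamma$ and $A(z)=|z^\top\theta_1-1|$, where $\theta_1$ is the population SVM. By Lemma 2, there is $C_1\ge1$ such that every $u$ within $h$ of $z^\top\theta$ satisfies $|u-z^\top\theta_1|\le C_1(\epsilon+h)\|z\|$. If $A(z)>2C_1h\|z\|$, all such $u$ satisfy
$$|u-1|+\epsilon\ge A(z)/(2C_1\|z\|).$$
For $\epsilon=0$, this means that $\ell_1$ is constant on this range of $u$. For $\epsilon>0$, the density of $U_\gamma$ is
$$\frac{2\epsilon^2}{(u-\gamma+\epsilon)^3}1\{u\ge\gamma\}\le\frac4{|u-1|+\epsilon}.$$
Since $0\le\ell_\gamma\le1$, we obtain in all cases, for $|v|\le1$,
$$|\ell_\gamma(z^\top\theta+hv)-\ell_\gamma(z^\top\theta)|\le J(z):=\min\{1,\ 8C_1h\|z\|/A(z)\}.$$
By (A.2),
$$E[\|Z\|^4J(Z)^2]=\int_0^12x\,E[\|Z\|^41\{J(Z)>x\}]\,dx\le\int_0^12x\,\frac{Ch}x\,dx\le Ch.$$
Thus (A.1) bounds the centered part in (A.8) by $O_P\{h^{-1}(h/n)^{1/2}\}=O_P(\tau)$, as required.

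In the second step, we prove Theorem 2. By Lemma 2, $\sup_\gamma\|\widehat\theta_\gamma-\theta_\gamma\|\le h$ with probability tending to one. Hence (A.8) gives $\sup_\gamma\|\widehat H_\gamma-H_\gamma\|=O_P(\tau)$. By (A.1) with envelope $\|z\|^2$ and Lemma 2, both $\sup_\gamma\|\widehat G_\gamma-G_\gamma\|$ and $\|(P_n-P)ZZ^\top\|$ are $O_P(n^{-1/2})$. By (C2), formula (2) is Lipschitz in its inputs on a neighborhood of fixed size. Theorem 2 follows.

In the third step, we prove Theorem 1. All remainders below are uniform in $\gamma$. Let
$$N_\gamma=E_\zeta\Delta_z(\theta_\gamma,U_\gamma)=-\widehat S_\gamma(\theta_\gamma).$$
This is $O_P(n^{-1/2})$ by Lemma 3. Integrating (A.8) along the segment from $\theta_\gamma$ to $\widehat\theta_\gamma$ gives
$$\widehat S_\gamma(\widehat\theta_\gamma)=-N_\gamma+H_\gamma(\widehat\theta_\gamma-\theta_\gamma)+O_P(\tau n^{-1/2}).$$
Substituting in (4), we get $\widetilde\theta_\gamma-\theta_\gamma=H_\gamma^{-1}N_\gamma+O_P(\tau n^{-1/2})$. Since $\nabla R$ is Lipschitz,
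$$\widehat D_\gamma-D_\gamma=\Delta_1(\widetilde\theta_\gamma,0)+c_\gamma^\top N_\gamma+O_P(\tau^2). \tag{A.9}$$

Put $r=|\gamma-a|$. We compare (A.9) at $\gamma$ and at $a$. By (A.5), the remainders are $O_P(1)\omega(r)$. For the first term, Lemmas 2 and 3 and (W1) give
$$|\Delta_1(\widetilde\theta_\gamma,0)-\Delta_1(\theta_a,0)|\le\Omega_1(\theta_a,0)\,\omega\{Cr+O_P(\tau)\}=O_P(1)\omega(r).$$
This bound also applies with $\gamma=a$.

For the second term, $|(c_\gamma-c_a)^\top N_\gamma|=O_P(n^{-1/2})r$, which is $O_P(1)\omega(r)$ by (A.5). Finally, $(\theta_\gamma,U_\gamma)$ and $(\theta_a,U_a)$ are at distance at most $C(1+\zeta)r$. Therefore
$$\|N_\gamma-N_a\|\le C\omega(r)\sum_jE_\zeta\big[(1+\zeta)\,\Omega_{z_j}(\theta_a,U_a)\big].$$
The sum does not depend on $\gamma$. It has bounded expectation by Lemma 3, Fubini's theorem and $E\zeta=1$. This proves Theorem 1. ∎

### A.3. Proof of Theorem 3

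Let $a_0$ be a grid point nearest to $\gamma_0$. Let $\mathcal A$ consist of $a_0$ and, when (C3) is assumed, a nearest grid point to each endpoint of the intervals in $\Lambda_0$. Then $\mathcal A$ is nonrandom and has at most $2M+1$ elements. Each $a\in\mathcal A$ satisfies $0\le D_a-D^*\le C/n$. By Theorem 1 and (A.5), there is $\Xi=O_P(1)$ such that
$$|(\widehat D_\gamma-\widehat D_a)-(D_\gamma-D^*)|\le\Xi\,\omega(|\gamma-a|)\qquad(\gamma\in[0,1],\ a\in\mathcal A).$$
Write $\widehat T=\widehat T_{\widehat\gamma}$. The last display has two consequences:
$$\widehat T_{a_0}\le\Xi,\qquad D_{\widehat\gamma}-D^*\le(\widehat T+\Xi)\,\omega(|\widehat\gamma-a|)\quad(a\in\mathcal A). \tag{A.10}$$
Compare the criterion (6) at $\widehat\gamma$ and at $a_0$. Theorem 2 and $\mu\ge\tau$ give
$$V_{\widehat\gamma}-V^*+\mu\exp(\widehat T^2)\le\mu\,\Xi',\qquad 1\le\Xi'=O_P(1). \tag{A.11}$$

*Without (C3).* By (A.11), $(V_{\widehat\gamma}-V^*)_+=O_P(\mu)$. Since $V$ is bounded and $\mu\ge n^{-1/2}$, (A.11) also gives $\widehat T=O_P(\sqrt{\log n})$. By (A.10),
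$$D_{\widehat\gamma}-D^*=O_P\{\omega(1)\sqrt{\log n}\}.$$
Here $\omega(1)\le n^{-1/2}$ for (A), and $\omega(1)\le2n^{-1/2}\log n$ for (B).

For fixed $P$, continuity of $D_\gamma$ on $[0,1]$ now implies $\mathrm{dist}(\widehat\gamma,\Lambda_0)=o_P(1)$. By Lemma 2,
$$V_{\widehat\gamma}\ge V^*-C\,\mathrm{dist}(\widehat\gamma,\Lambda_0). \tag{A.12}$$
Together with Theorem 2, this proves (ii) and its counterpart in (iii).

*With (C3) and tuning (A).* Let $x=\mathrm{dist}(\widehat\gamma,\Lambda_0)/\rho$. If $x=0$, then $D_{\widehat\gamma}=D^*$. If $x>0$, the nearest point of $\Lambda_0$ is an endpoint, so some $a\in\mathcal A$ has $|\widehat\gamma-a|\le(x+1)\rho$. In both cases, (C3) and (A.10) yield
$$M^{-1}x^\kappa\le\rho^{-\kappa}(D_{\widehat\gamma}-D^*)\le(\widehat T+\Xi)(x+2). \tag{A.13}$$
By (A.11) and (A.12), $\widehat T^2\le\log(Cx+\Xi')$. Thus, when $x\ge1$,
$$x^{\kappa-1}\le3M\big\{\sqrt{\log(Cx+\Xi')}+\Xi\big\}.$$
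As $\kappa\ge2$, this forces $x=O_P(1)$, and then $\widehat T=O_P(1)$. Now (A.13) gives the GE bound in (7). The DBI bound follows from (A.11), (A.12) and Theorem 2.

*With (C3) and tuning (B).* By (3), $\omega(r)\le2(\log n)\rho^{\kappa-1}(r+\rho)$. Indeed, if $\rho\le h$, then $\tau^2+\tau r\le\rho^{\kappa-1}(r+\rho)$. If $\rho>h$, then $\tau^2\le\rho^\kappa$ and $(r/n)^{1/2}=\rho^{\kappa-1}(r\rho)^{1/2}$.

Hence (A.13) holds with right side $O_P\{(\log n)^{3/2}\}(x+2)$. With $l_n=(\log n)^{3/(2\kappa-2)}$, we obtain $x=O_P(l_n)$ and $D_{\widehat\gamma}-D^*=O_P\{(\rho l_n)^\kappa\}$. The DBI bound follows as before. ∎

### A.4. Changing the GE without Changing the DBI

The LUM loss is linear at margins below $\gamma$. A change of density in that region affects the population LUM and its DBI only through moments of order at most two. The next lemma builds on this observation.

**Lemma 4** *Fix $d$ and $s$. There exist constants $\delta,\gamma^\circ\in(0,1)$ and $\eta_0,M_0>0$, a continuously differentiable map $\gamma\mapsto t_\gamma$, a function $\mathcal E$, and laws $P^u\in\mathcal P_s(M_0)$ with the properties below. The index $u$ ranges over the functions with compact support in $(-\delta,0)$ and $\|u\|_{s+1}\le\eta_0$.*

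*(a) We have $t_1=0$, $t_\gamma<0$ for $\gamma<1$, and $t_\gamma\le-\delta$ for $\gamma\le\gamma^\circ$.*

*(b) $V_\gamma$ does not depend on $u$, and $dV_\gamma/d\gamma\ge c>0$ on $[\gamma^\circ,1]$.*

*(c) Under $P^u$, $D_\gamma=\mathcal E(t_\gamma)+u(t_\gamma)$. Here $\mathcal E\ge\mathcal E(0)$ on $(-\infty,0]$, with equality on $[-1,0]$.*

*(d) The chi-square divergence satisfies $\chi^2(P^u,P^{\tilde u})\le C\int(u'-\tilde u')^2$. The densities of $P^u$ are positive, and they are infinitely differentiable if $u$ is.*

**Proof.** *Step 1: a base law.* Let $\varphi$ be the standard normal density. Let $g_1\ge0$ be smooth and nonzero, with support in $(1,2)$. There is $a>1$ with $\int_{-\infty}^ax\{\varphi(x)+g_1(x)\}\,dx=0$. Let $g_2\ge0$ be smooth and nonzero, with support in $(a,a+1)$. With a normalizing constant $c_0$, give $(X_1,Y)$ the densities
$$p_+(x)=c_0\{\varphi(x)+g_1(x)+g_2(x)\},\qquad p_-(x)=c_0\{\varphi(x)+g_1(-x)\}.$$
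Let $X_2,\dots,X_d$ be independent standard normal variables, independent of $(X_1,Y)$. Then (C1) holds for every $s$, with a suitable constant.

Since $\mathcal R_\gamma(\theta)\ge E(-Z^\top\theta)_+\ge c\|\theta\|$ and $\mathcal R_\gamma(0)=1$, minimizers exist and lie in a fixed ball. For $\gamma<1$, the loss is differentiable and $\ell_\gamma>0$. A minimizer with $w=0$ would then force the two class means to be equal, by the score equations. But the class means of $X_1$ have opposite signs. For $\gamma=1$, the choice of $a$ makes $(0,1/a,0,\dots,0)$ a stationary point.

A nonzero affine function cannot vanish on two distinct parallel hyperplanes. So (A.3) and (A.4) show that $H_\gamma(\theta)$ is positive definite whenever $w\ne0$. Hence $\theta_\gamma$ is unique, and it is continuous in $\gamma$. Compactness now gives (C2). By symmetry and continuity, $\theta_\gamma=(b_\gamma,v_\gamma,0,\dots,0)$ with $v_\gamma>0$. The decision boundary is $x_1=t_\gamma:=-b_\gamma/v_\gamma$, and $t_1=0$.

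For $\gamma<1$, the derivative of $\mathcal R_\gamma$ in $b$ at $(0,v,0,\dots,0)$ is $-c_0\int\ell_\gamma(vx)g_2(x)\,dx\ne0$. Thus $t_\gamma$ is nonzero, and so of constant sign, on $[0,1)$. Replacing $(X,Y)$ by $(-X,-Y)$ if necessary, we make this sign negative. In either case $p_+\le p_-$ on $(-\infty,0]$, with equality on $[-1,0]$. Therefore
$$\mathcal E(t)=\int_{-\infty}^tp_++\int_t^\infty p_-$$
has the properties in (c).

*Step 2: DBI near the SVM.* By Lemma 1 for large $s$ and dominated convergence, the three maps in (A.4) are continuously differentiable in $(\gamma,\theta)$. Their formulas extend to $\gamma$ in a neighborhood of $[0,1]$. By the implicit function theorem, $\theta_\gamma$, $t_\gamma$ and $V_\gamma$ are continuously differentiable.

At $\gamma=1$, the identities $E(1-\zeta)=0$ and $E(1-\zeta\wedge\zeta')=2/3$ give
$$\partial_\gamma S_\gamma(\theta)=0,\qquad\partial_\gamma H_\gamma(\theta)=0,\qquad\partial_\gamma G_\gamma(\theta)=\tfrac23H_1(\theta).$$
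Hence $d\theta_\gamma/d\gamma=0$ at $\gamma=1$, and
$$\frac{dV_\gamma}{d\gamma}\Big|_{\gamma=1}=\frac{2}{3v_1^2}E[Z^\top\Pi_1H_1^{-1}\Pi_1Z]>0.$$
This parallels the variance reduction from smoothing in quantile regression (Fernandes et al., 2021).

Choose $\gamma^\circ\in(0,1)$ so that the derivative is bounded below by a positive constant on $[\gamma^\circ,1]$. Then choose $\delta\in(0,1)$ so that (a) holds and $\delta\max_\gamma v_\gamma<\gamma^\circ$. A point with $y=-1$ and $x_1>-\delta$ has margin
$$v_\gamma(t_\gamma-x_1)<\gamma\qquad\text{for every }\gamma\in[0,1]. \tag{A.14}$$
Indeed, the margin is negative if $\gamma\le\gamma^\circ$, and it is less than $\gamma^\circ$ otherwise.

*Step 3: the perturbation.* Fix smooth $\psi_0,\psi_1$ supported in $(1,2)$ with $\int x^i\psi_j=1\{i=j\}$ for $i,j\in\{0,1\}$. Put
$$\bar u=u-\psi_0\int u-\psi_1\int xu.$$
Then $\int x^j\bar u'=0$ for $j=0,1,2$. Define $P^u$ by replacing $p_-$ with $p_--\bar u'$. For small $\eta_0$ this density is at least $p_-/2$, and (C1) holds with a fixed constant.

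By (A.14), $\ell_\gamma(z^\top\theta_\gamma)=1$ wherever the density has changed. So $S_\gamma(\theta_\gamma)$, $G_\gamma(\theta_\gamma)$ and $EZZ^\top$ are unchanged. By (A.4), $H_\gamma(\theta_\gamma)$ involves the densities only at margins of at least $\gamma$, so it is unchanged too. Therefore $\theta_\gamma$ and $V_\gamma$ do not depend on $u$, and (C2) is preserved.

The error at a threshold $t\le0$ changes by $-\int_t^\infty\bar u'=u(t)$, which proves (c). Finally, $p_-$ is bounded below on $[-1,2]$, and $\sup|u-\tilde u|^2\le\int(u'-\tilde u')^2$. This proves (d). ∎

By (a) and Sard's theorem, almost every $t^*\in(-\delta,0)$ is an attained regular value of $\gamma\mapsto t_\gamma$. Fix such a value. For $t$ close to $t^*$, the set $\Lambda(t)=\{\gamma:t_\gamma=t\}$ consists of a fixed finite number of points in $(\gamma^\circ,1)$. Each is a continuously differentiable function of $t$ with nonzero derivative. Together with (b), this gives
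$$|t_\gamma-t|\ge c\,\mathrm{dist}\{\gamma,\Lambda(t)\}\ \text{ for all }\gamma,\qquad \Big|\min_{\Lambda(t)}V-\min_{\Lambda(t^*)}V\Big|\ge c|t-t^*|. \tag{A.15}$$
The first bound follows from the nonzero derivatives near $\Lambda(t^*)$ and from compactness elsewhere. For the second, note that each minimum is attained at the smallest point of the set.

### A.5. Proof of Theorem 4

Fix $t^*$ as above. Let $\sigma:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$, and supported in $[-2,2]$. Choose $\delta_1>0$ with $[t^*-2\delta_1,t^*+2\delta_1]\subset(-\delta,0)$, and put
$$W(x)=(|x|^\kappa-1)\,\sigma(x/\delta_1). \tag{A.16}$$
Then $W(x)+1\ge\min(|x|^\kappa,1)$. The condition on $(s,\kappa)$ ensures that $\|W\|_{s+1}<\infty$.

Write $x=t-t^*$ and $l=4\kappa\max(\rho,h)$. For a small constant $\eta>0$, define
$$u_0(t)=\eta W(x),\qquad u_1(t)=u_0(t)-\eta\kappa\rho^{\kappa-1}x\,\sigma(x/l).$$
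Take $n$ so large that $2l\le\delta_1$. By (3),
$$\|u_1-u_0\|_{s+1}\le C\eta\rho^{\kappa-1}l^{-s}\le C\eta,\qquad\int(u_1'-u_0')^2\le C\eta^2\rho^{2\kappa-2}l\le C\eta^2/n.$$
For small $\eta$, Lemma 4 applies to both functions. The chi-square divergence between the two sample laws is at most $e^{C\eta^2}-1\le1$. So their total variation distance is at most $1/2$.

We next verify (C3). For $|x|\le l$,
$$\eta^{-1}\{u_1(t)-u_1(t^*+\rho)\}=|x|^\kappa-\kappa\rho^{\kappa-1}x+(\kappa-1)\rho^\kappa\ge c|x-\rho|^\kappa.$$
To see the inequality, scale to $\rho=1$. The ratio of the middle expression to $|x-1|^\kappa$ is positive and continuous for $x\ne1$. It tends to one at infinity, and it has positive lower limit at $x=1$ because $\kappa\ge2$.

For $l\le|x|\le2l$, we have $\kappa\rho^{\kappa-1}|x|\le|x|^\kappa/4$. For $|x|\ge2l$, we have $u_1=u_0$. Also $|x-\rho|\le2|x|$ when $|x|\ge l$. Hence the same lower bound, with a smaller $c$, holds on the bounded range of $t_\gamma$. By Lemma 4(c), under $P^{u_j}$ for $j=0,1$,
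$$\Lambda_0=\Lambda(t^*+j\rho),\qquad D_\gamma-D^*\ge c\eta\,|t_\gamma-t^*-j\rho|^\kappa. \tag{A.17}$$
By (A.15), both laws belong to $\mathcal P_{s,\kappa}(M)$ for an $M$ that does not depend on $n$. Their values of $V^*$ differ by at least $c\rho$.

After decreasing $c$, no number is within $c\rho$ of both values of $V^*$. By (A.17), no $\gamma$ has excess GE below $c\rho^\kappa$ under both laws. Moreover, $V_{\check\gamma}$ is the same statistic under both laws, by Lemma 4(b). So, for each of the three criteria, the events of success under the two laws are disjoint. The two failure probabilities therefore sum to at least $1/2$, and one of them is at least $1/4$. ∎

### A.6. Proof of Theorem 5

*Part (i).* Choose a regular value $t^{(1)}$ in the interior of a compact interval $J_1\subset(-\delta,0)$. Let $I_1=\{\gamma:t_\gamma\in J_1\}$. By Lemma 4(a), $\max I_1<1$, and $t_\gamma$ is bounded away from zero on $[0,\max I_1]$. We can thus choose $t^{(2)}$, $J_2$ and $I_2$ in the same way, with $J_2$ so close to zero that $\min I_2>\max I_1$. By Lemma 4(b),
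$$\max_{I_1}V<\min_{I_2}V. \tag{A.18}$$

Let $W_j(t)=W(t-t^{(j)})$, where $W$ is given by (A.16) with $\kappa=2$. Take $\delta_1$ so small that $W_j$ is supported in $J_j$. Put $u=\eta(W_1+W_2)$, with $\eta>0$ so small that $\|u\|_{s+1}\le\eta_0/2$. Let $P^\circ=P^u$. Its set of GE minimizers is $\Lambda(t^{(1)})\cup\Lambda(t^{(2)})$, and $P^\circ\in\mathcal P_{s,2}(M)$ for large $M$ by (A.15).

By hypothesis, there is $A>0$ such that $P(D_{\check\gamma}-D^*\ge An^{-1/2})\le1/2$ for all $P\in\mathcal P_s(M)$ and all large $n$. Let $u_j=u+An^{-1/2}W_j$. Under $P^{u_j}$, every $\gamma\notin I_j$ has excess GE at least $An^{-1/2}$. Hence $P^{u_j}(\check\gamma\in I_j)\ge1/2$. The Cauchy–Schwarz inequality and Lemma 4(d) give
$$P^\circ(\check\gamma\in I_j)\ge\frac{P^{u_j}(\check\gamma\in I_j)^2}{\{1+\chi^2(P^{u_j},P^\circ)\}^n}\ge\tfrac14e^{-CA^2},\qquad j=1,2.$$
Since $V^*\le\max_{I_1}V$, both claims follow from (A.18).

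*Part (ii).* Apply (A.1) to the misclassification indicators on each validation fold, and Lemma 2 to each training sample. Since $R$ is Lipschitz near the path,
$$\sup_\gamma|\widehat{\mathcal D}_\gamma-D_\gamma|=O_P(n^{-1/2}).$$
In the same way, $n^{-1}\sum_im_i\mathrm{err}_i(\widehat\theta^*_\gamma)$ and $n^{-1}\sum_i\mathrm{err}_i(\widehat\theta_\gamma)$ both equal $D_\gamma+O_P(n^{-1/2})$, uniformly in $\gamma$. Also $n^{-1}\sum_im_i=1+O_P(n^{-1/2})$. Thus $\overline W=\sup_\gamma|W^*_\gamma|=O_P(1)$.

If some $\phi_\gamma$ exceeds $2x$, then $\overline W>x$ for at least a fraction $\alpha/2$ of the resamples. By Markov's inequality,
$$P\big(\sup_\gamma\phi_\gamma>2x\big)\le2P(\overline W>x)/\alpha.$$
This holds for any number of resamples, and also for exact conditional quantiles. Therefore the largest excess GE among the retained candidates is $O_P(n^{-1/2})$, uniformly over $\mathcal P_s(M)$. ∎
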